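# Implicit Coordination Through Congestion Feedback: The Optimal Cost of Decentralized Task Offloading in Large Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Devices that share an edge server do not see each other's states, but they can learn how loaded the server was. We determine what this feedback is worth. We consider $N$ devices of finitely many classes, with known finite-state dynamics, a common clock, and a smooth, strictly convex congestion cost in the fraction that offloads. Past loads are announced in order on a fixed schedule, for instance with a delay or periodically. Under a strict complementarity assumption, which is generic for finite horizons, we find the optimal *total* cost over all decentralized strategies up to an error that vanishes as $N\to\infty$. The horizon may be finite, or infinite and discounted. The optimum is approached by giving almost all devices fixed roles, chosen to make the load predictable, while a vanishing fraction applies linear feedback. Under a further reachability condition, devices that see only their own states and costs do as well as if every load were announced at once. Without that condition, this last problem contains Witsenhausen's counterexample.

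## 1 Introduction

When many devices share an edge server, each offloading decision changes the delay of all the others. A device knows its own backlog and battery, and little else. One piece of global information is nevertheless cheap: the number of devices that offloaded in a past slot. The server counts them anyway, and a device that offloads can infer the count from its penalty.

Fox, De Pellegrini and Altman [1] coordinate such devices through offloading quotas that are updated infrequently. Each device solves a constrained Markov decision process (MDP) in which the realized load is replaced by its expectation. Their work raises a basic question: how well can devices coordinate implicitly, with at most an occasional broadcast, and what should they do to achieve it?

The question is hard because an action is also a signal. Once devices react to the load, their states become dependent. The load is an exact integer, so it could carry digital codes. Devices can also choose how noisy the load is, and change that choice adaptively. Mean-field limits see none of this, since they give the same leading cost for every feedback schedule.

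We answer the question for large populations with a known model, when the server's capacity grows with the population. Our contributions are as follows.

- For smooth, strictly convex congestion and under strict complementarity, we prove that the optimal total cost is $NF-\Lambda+\Gamma(r)+o(1)$. Only $\Gamma(r)$ depends on the announcement schedule $r$, and it is the value of a single-device problem (Theorem 1). The lower bound covers all nonlinear, asymmetric and history-dependent strategies.
- We give a matching strategy, made of fixed roles and linear feedback. For a finite horizon in which every slot leaves some devices indifferent to offloading, the roles should minimize the linear *prediction error* of the load (Corollary 1). This can require deliberate signalling, and one announcement can divide $\Gamma$ by an arbitrarily large factor.
- Under a reachability condition, we obtain the optimum for devices that see only their own states and costs (Corollary 2). Without the condition, linear feedback can be strictly suboptimal.
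- For a penalty on exceeding a capacity, with a finite horizon and the same indifference condition, we find the exact coefficient of the $\sqrt N$ term (Theorem 2).

Section 2 discusses earlier work and Section 3 describes the model. Section 4 presents the strategy and the results, and Section 5 solves three examples. The longer proofs are in Appendix A.

## 2 Related works

Independent MDPs coupled by a resource have mostly been studied under centralized control. Results there include asymptotic optimality [2], bounded or exponentially small gaps under non-degeneracy [3, 4], and refinements for degenerate or more general systems [5, 6]. These policies observe all current states.

For decentralized teams, the common-information approach [7] gives dynamic programs whose size grows with the population. Arabneydi and Mahajan [8] treat symmetric strategies that observe the empirical state distribution. Sanjari, Saldi and Yüksel [9] prove that such strategies are optimal to leading order. Jackson and Lacker [10] bound the loss from using only local states by $O(1/N)$ per agent in convex diffusion models. The effect of load feedback lies inside error terms of this size. Aggregate feedback has also been used to learn equilibria [11], which is a different goal from team optimality.

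The closest works are those of Palmer [12] and of Chen, Bušić and Meyn [13]. Palmer approximates the fluctuations of a large, partially observed control problem by a linear-quadratic-Gaussian one. Chen, Bušić and Meyn build Kalman filters for loads that follow a prescribed randomized rule and a broadcast signal, and they expect these filters to be nearly optimal for large populations. In both, one controller acts on the observations. Here $N$ controllers have private histories, and the covariance of the observed process is itself a decision.

Several of our tools are classical. The link between control and prediction is the principle of minimum-variance control [14]. Our passage between open-loop and closed-loop gains is the one underlying quadratic invariance [15]. Lemma 2 is a conditional limit theorem in the tradition of [16, 17], made uniform over possibly degenerate mixtures. Proposition 1 is an instance of generic non-degeneracy [18]. Witsenhausen [19] showed that signalling can defeat linear strategies.

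## 3 System model

We follow the model of [1], with the congestion penalty scaled by the population. All devices know the model, their own index and the slot number.

### 3.1 Markovian formulation

Slots are indexed by $0\le t<H$, where $H\le\infty$. The discount factor is $\gamma\in(0,1]$, with $\gamma<1$ if $H=\infty$. Each device runs an MDP with finite state and action spaces, transition kernels $p_t$, and uniformly bounded local costs $u_t(s,a)$. The allowed actions may depend on the slot and the state. Initial states are independent, and so are transitions given the actions.

There are finitely many classes, each with its own closed part of the state space and its own initial law. The population consists of $N/b$ identical *blocks* of $b$ devices, with $b$ fixed. A *representative device* has the class of a uniformly chosen member of a block.

Let $x_{i,t}\in\{0,1\}$ indicate that device $i$ offloads in slot $t$, and let $n_t=\sum_i x_{i,t}$ be the load. The total cost is

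$$J_N=\mathbb E\sum_t\gamma^t\sum_{i=1}^N\Big[u_t(s_{i,t},a_{i,t})+x_{i,t}\,D\Big(\frac{n_t-1}{N}\Big)\Big].\tag{1}$$

Here $D\in C^1[0,1]$ is strictly increasing, $D(0)=0$, and $\varphi(y)=yD(y)$ is in $C^2[0,1]$. We assume that either $\varphi''>0$ on $[0,1]$, as for a linear penalty, or $D(y)=y^\alpha$ with $\alpha>1$.

**Information.** A *schedule* is a nondecreasing map $r$ with $k<r(k)\le H$. The load $n_k$ is announced at the start of slot $r(k)$, and $r(k)=H$ means never. In slot $t$, a device may use its own history $h_{i,t}=(s_{i,0},a_{i,0},\dots,s_{i,t})$, the loads announced so far, and a shared random seed independent of the dynamics. This includes every rule by which the server computes quotas or prices from the announced loads. Let $J_N^\star(r)$ be the infimum of (1) over all such strategies.

### 3.2 The fluid problem

Minimizing over the policies of the representative device, set

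$$F=\min_\pi\sum_t\gamma^t\big[\mathbb E_\pi u_t(s_t,a_t)+\varphi(\mathbb E_\pi x_t)\big].$$

Occupation measures form a compact convex set and $\varphi$ is strictly convex. Hence all minimizers have the same mean load $m=(m_t)$. By the first-order condition, they are optimal for the MDP with cost $u_t+\lambda_tx_t$, where $\lambda_t=\varphi'(m_t)$.

Let $\Delta_t(s,a)\ge0$ be the optimal action value minus the optimal state value in this MDP. We call an action *free* if $\Delta_t(s,a)=0$.

**Assumption 1 (Strict complementarity).** Some Markov policy $\pi^\circ$ has mean load $m$ and, in every slot and state, gives positive probability to exactly the free actions. Moreover, the positive values of $\Delta_t(s,a)$ are at least some $\Delta_{\min}>0$.

The second requirement is automatic for finite $H$, and the first is then generic.

**Proposition 1.** *Let $H<\infty$, and replace $u_t$ by $u_t+c_tx_t$. Assumption 1 holds for Lebesgue-almost every $c\in\mathbb R^H$.*

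*Proof.* See Appendix A.1. ∎

We write $\mathbb P^\circ$ and $\mathbb E^\circ$ for the representative device under $\pi^\circ$. A state $s$ is *reachable* in slot $t$ if $\mathbb P^\circ(s_t=s)>0$. A device that has used only free actions is in a reachable state.

## 4 Using congestion feedback for optimal offloading

Our strategy has three ingredients:

1. **Roles.** Almost all devices follow fixed local policies and ignore the feedback.
2. **Responses.** The others move the future load by changing how they break ties between free actions.
3. **Linear feedback.** Each response is proportional to the deviation of one announced load.

Sections 4.1 and 4.2 define the strategy and state its optimality. Section 4.3 gives the tools for the lower bound. Sections 4.4 to 4.6 derive consequences.

### 4.1 The single-device problem

**Roles.** A *role* $\rho$ is a class together with a deterministic policy that maps own histories to actions. Roles form a compact metrizable space in the product topology. A *$T$-cell* consists of the roles with a given class and given decision rules before slot $T$. There are finitely many $T$-cells, and each determines the law of $h_T$.

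A *mix* $\nu$ is a probability measure on roles. It is *feasible* if it has the population's class proportions, uses only free actions almost surely, and has mean load $m$. Feasible mixes form a weakly compact set $\mathcal N$. It is nonempty, as one sees by drawing the coins of $\pi^\circ$ in advance.

Put $\operatorname{Cov}_\nu=\int\operatorname{Cov}_\rho\,\nu(d\rho)$. Variation between roles is left out because roles can be assigned in fixed numbers. Let $X=(X_t)$ be a centered Gaussian sequence with covariances $\operatorname{Cov}_\nu(x_t,x_{t'})$. Let $e_k$ be the innovation $X_k-\mathbb E[X_k\mid X_{<k}]$, scaled to unit variance unless it is zero. Then

$$X=\sum_kL_k(\nu)\,e_k,\qquad L_k(\nu)=\mathbb E[Xe_k].$$

The vector $L_k$ is the effect of the surprise in slot $k$ on the load from slot $k$ onward.

**Responses.** Take a state $s$ reachable in slot $t$ and two free actions $a,a'$ there. Their *response* is the vector $v$ that vanishes before slot $t$ and has

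$$v_{t'}=\mathbb E^\circ[x_{t'}\mid s_t=s,a_t=a]-\mathbb E^\circ[x_{t'}\mid s_t=s,a_t=a'],\qquad t'\ge t.$$

Move a small amount of probability between $a$ and $a'$ at $(t,s)$, in either direction. This turns $\pi^\circ$ into two policies $\pi_v^\pm$ with mean loads $m\pm\eta_vv$, for some $\eta_v>0$. Let $V_\tau$ be the linear span of the responses of slots $t\ge\tau$, with $V_H=\{0\}$.

**Objective.** Put $w_t=\gamma^t\varphi''(m_t)/2$. We work in the Hilbert space of sequences with $\|v\|^2=\sum_tw_tv_t^2$, identifying sequences at distance zero. Define

$$\Psi_r(\nu)=\sum_k\operatorname{dist}^2\big(L_k(\nu),V_{r(k)}\big),\qquad\Gamma(r)=\inf_{\nu\in\mathcal N}\Psi_r(\nu).\tag{2}$$

Each surprise is charged for the part of its effect that cannot be cancelled once it has been announced.

### 4.2 The strategy and its optimality

> **Algorithm 1: Roles and linear feedback**
>
> **Input:** a mix $\nu\in\mathcal N$, a finite depth $T'\le H$, and finitely many triples $(k,v,g)$. In each triple, $v$ is a response of a slot $t\ge r(k)$ and $g\in\mathbb R$.
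>
> 1. For each triple, reserve a group of $2A$ blocks, where $A=\lceil N^{2/3}\rceil$.
> 2. Divide the other $N'$ devices among the $T'$-cells of positive mass, giving each cell $N'\nu(\text{cell})+O(1)$ devices of its class. Each device independently draws a role from $\nu$ conditioned on its cell, and follows it.
> 3. The group of $(k,v,g)$ follows $\pi^\circ$ until $n_k$ is announced. Let $\ell$ be the integer in $[-A,A]$ nearest to $g(n_k-Nm_k)/(2b\eta_v)$. From then on, its first $A+\ell$ blocks follow $\pi_v^+$ and the others follow $\pi_v^-$.

**Theorem 1.** *Under Assumption 1, for every schedule $r$, the infimum in (2) is attained and*

$$J_N^\star(r)=NF-\Lambda+\Gamma(r)+o(1),\qquad\Lambda=\sum_t\gamma^tm_tD'(m_t).\tag{3}$$

*For every $\varepsilon>0$ there is an input, independent of $N$, for which Algorithm 1 costs at most $J_N^\star(r)+\varepsilon$ for all large $N$.*

*Proof.* See Appendices A.3 to A.5. ∎

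The error in (3) concerns the cost summed over all devices. Per device it is $o(1/N)$.

### 4.3 Why no strategy does better

The lower bound rests on three lemmas. The first removes the feedback loop.

Fix a deterministic strategy. Substituting a fixed sequence $y$ for the announcements turns each device's rule into a role. Let $\nu^y$ be the empirical distribution of these roles. Let $\mathbb P^y$ be the law of independent devices that follow them.

**Lemma 1.** *Let $j\le\tau<\infty$, and suppose that decisions before slot $\tau$ use no loads other than $n_{<j}$. Then the $\tau$-cells of the roles depend only on $y_{<j}$. Moreover, $\mathbb P$ and $\mathbb P^y$ agree on all events about $(h_{i,\tau})_i$ that are contained in $\{n_{<j}=y_{<j}\}$.*

*Proof.* The first claim is immediate. Along a joint history with $n_{<j}=y_{<j}$, both systems prescribe the same actions. They therefore give it the same probability. ∎

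The second lemma shows that knowing integer sums exactly is asymptotically no better than linear regression on them.

**Lemma 2.** *Let $\mu_1,\dots,\mu_q$ be finitely supported laws of a pair $(O,Y)\in\mathbb Z^j\times\mathbb R^l$. For $\nu\in[0,1]^q$, let $\Sigma_\nu(Y\mid O)$ be the conditional covariance of $Y$ given $O$ for a Gaussian pair with covariance $\sum_i\nu_i\operatorname{Cov}_{\mu_i}$.*

*(a) The map $\nu\mapsto\Sigma_\nu(Y\mid O)$ is continuous.*

*(b) Fix $C>0$. Take $N$ independent pairs, of which $N\nu_i$ have law $\mu_i$, and put $S=N^{-1/2}\sum Y$. Let $E=\{\sum O=y\}$ have probability at least $N^{-C}$. Given $E$, the law of $S-\mathbb E[S\mid E]$ is within $o(1)$ of the centered Gaussian law with covariance $\Sigma_\nu(Y\mid O)$, in the quadratic Wasserstein distance $W_2$. Also $|\mathbb E[S\mid E]-\mathbb ES|\le\log N$ for large $N$. Both statements are uniform in $\nu$ and $y$.*

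*Proof.* See Appendix A.2. ∎

The third lemma identifies what free actions cannot change. Define the *forecast* $\hat x^\tau$, a function of $h_\tau$, by $\hat x^\tau_t=x_t$ for $t<\tau$ and $\hat x^\tau_t=\mathbb E^\circ[x_t\mid s_\tau]$ for $t\ge\tau$. The latter means running $\pi^\circ$ from $s_\tau$, so it is defined for every state.

**Lemma 3.** *Let $\theta_i$ be the first slot in which device $i$ uses a non-free action, or $\infty$ if there is none. Let $v$ be a function of $(h_{i',\tau})_{i'}$ with values in $V_\tau^\perp$. Under any strategy,*

$$\big|\mathbb E\langle v,x_i-\hat x_i^\tau\rangle\big|\le\mathbb E\sum_{t\ge\theta_i}w_t|v_t|.$$

*Proof.* If $\tau\le t<\theta_i$, the device is in a reachable state and its action is free. Given the past and this action, the mean of $\hat x_i^{t+1}-\hat x_i^t$ is an average of responses of slot $t$. It is therefore orthogonal to $v$. So $\langle v,\hat x_i^t\rangle$, for $t\ge\tau$ and stopped at $\max(\theta_i,\tau)$, is a bounded martingale. Its final value differs from $\langle v,x_i\rangle$ by at most $\sum_{t\ge\theta_i}w_t|v_t|$. ∎

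### 4.4 Coordination as prediction

Call a slot *flexible* if some reachable state has two free actions, of which exactly one offloads. This is the usual non-degeneracy condition for restless bandits [3, 5]. Let

$$\sigma_t^2(\nu)=\operatorname{Var}\big(X_t\mid X_k:\ r(k)\le t\big)$$

be the error of the best linear prediction of $X_t$ from the announced slots.

**Corollary 1.** *Let $H<\infty$ and let Assumption 1 hold. Some optimal mix uses at most $H+c$ roles, where $c$ is the number of classes. If every slot is flexible, then*

$$\Gamma(r)=\min_{\nu\in\mathcal N}\sum_tw_t\,\sigma_t^2(\nu).\tag{4}$$

*Proof.* Let $\mathcal Q$ be the space of matrices whose $k$-th column lies in $V_{r(k)}$ for every $k$. The spaces $V_{r(k)}$ decrease with $k$, and $L_k$ vanishes before slot $k$. So for $Q\in\mathcal Q$ we have $QX=\sum_kq_ke_k$ with $q_k=QL_k\in V_{r(k)}$. Conversely, every sum of this form equals $QX$ for some $Q\in\mathcal Q$, because $e_k$ is linear in $X_{\le k}$. Hence

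$$\Psi_r(\nu)=\min_{Q\in\mathcal Q}\mathbb E\|(I+Q)X\|^2 .$$

This is a minimum of linear functions of $\nu$, so it is concave. It is therefore minimized at a vertex of the polytope $\mathcal N$. On the roles that use only free actions, $\mathcal N$ is defined by nonnegativity and $H+c$ equations. This bounds the support of a vertex.

A flexible slot $t$ has a response whose first nonzero entry is in slot $t$. If all slots are flexible, $V_\tau$ thus consists of all vectors supported on $t\ge\tau$. Then

$$\Psi_r=\sum_tw_t\sum_{k:\,r(k)>t}(L_k)_t^2=\sum_tw_t\sigma_t^2.\qquad∎$$

### 4.5 Coordination without announcements

Independent learners observe only their own states and costs. In this *own-cost model*, a device learns $n_k$ if it offloads in slot $k$, and observes nothing about it otherwise.

**Corollary 2.** *Let Assumption 1 hold. Suppose that $\mathbb P^\circ(x_k=1,\,s_{k+1}=s)>0$ whenever $k+1<H$ and $s$ is reachable in slot $k+1$. Then the optimal cost in the own-cost model satisfies (3) with $r(k)=k+1$.*

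*Proof.* Devices know no more than under this schedule, so the lower bound applies.

For the upper bound, take a triple $(k,v,g)$, where $v$ is a response at $(t,s)$. Let $\pi_v^\pm$ move probability only on histories with $x_k=1$. The hypothesis and the Markov property give $\mathbb P^\circ(x_k=1,s_t=s)>0$. The mean loads are therefore still $m\pm\eta_vv$, with a new $\eta_v>0$. A device with $x_k=0$ behaves identically under both policies, and a device with $x_k=1$ knows $n_k$. So Algorithm 1 can be run, and its analysis is unchanged. ∎

The hypothesis holds, for example, if all transition probabilities within a class are positive and every class offloads with positive probability in every slot under $\pi^\circ$. It typically fails when offloading resets an age counter. Section 5.3 shows what can happen without it.

### 4.6 Servers with a capacity

Feedback acts at a larger scale when the penalty has a kink. Replace the total congestion cost of slot $t$ by $\bar\lambda\,(n_t-N\bar m)^+$, where $\bar m\in(0,1)$ is the capacity per device. Let $\Phi$ be the standard normal distribution function.

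**Theorem 2.** *Let $H<\infty$. Suppose there are prices $\lambda_t\in(0,\bar\lambda)$ such that, with free actions defined by these prices and with $m_t=\bar m$, Assumption 1 holds and every slot is flexible. Put $F=\sum_t\gamma^t\mathbb E^\circ u_t$. Then, for every schedule $r$,*

$$J_N^\star(r)=NF+\sqrt N\,\min_{\nu\in\mathcal N}\sum_t\gamma^t\,\bar\lambda\,\Phi'\big(\Phi^{-1}(\lambda_t/\bar\lambda)\big)\,\sigma_t(\nu)+o(\sqrt N).$$

*Proof.* See Appendix A.6. ∎

## 5 Worked examples

We take $H<\infty$, $\gamma=1$ and $D(y)=y$, so that $w_t=1$. In each example, $m$ is the mean load of a Markov policy of full support, and $u_t=-2m_tx_t$. Then $m$ is fluid-optimal, every allowed action is free, and Assumption 1 holds.

### 5.1 The cost of infrequent updates

A share $\kappa\in(0,1)$ of the devices must offload according to independent stationary two-state chains, with mean $p$ and one-step correlation $\varrho\in(0,1)$. The other devices have a single state and choose freely. Their roles are deterministic sequences, so every feasible mix has covariances $\kappa p(1-p)\varrho^{|t-t'|}$. By (4),

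$$\Gamma(r)=\kappa p(1-p)\sum_t\big(1-\varrho^{2\delta_t}\big),$$

where $\delta_t$ is the age in slot $t$ of the latest announced load, or $\infty$ if there is none. Updates much rarer than the correlation time therefore recover only a small fraction of this cost, however they are used.

### 5.2 Offloading as a signal

Each device is busy with probability $p$, and its state never changes. A busy device must offload in slots $1,\dots,H-1$. All other choices are unconstrained. Take $H\ge3$ and a constant mean load $m\in(p,1)$. Write $K_{tt'}=\operatorname{Cov}_\nu(x_t,x_{t'})$.

In a slot $t\ge1$, a role offloads with some probability $y\ge p$, so its variance is at least $p(1-y)$. Hence $K_{tt}\ge p(1-m)$. Equality holds when a share $(1-m)/(1-p)$ offloads only when busy and the rest always offload. Slot $0$ can be scheduled with zero variance. Without announcements, we get

$$\Gamma=(H-1)\,p(1-m).$$

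Now announce $n_0$ at slot $1$, and nothing else. Binary variables satisfy $|\operatorname{Cov}_\rho(x_0,x_t)|\le\operatorname{Var}_\rho(x_0)$. Thus $|K_{0t}|\le K_{00}$, and

$$\Psi_r\ge K_{00}+(H-1)\big(p(1-m)-K_{00}\big)^+\ge p(1-m).$$

Equality holds if the two roles above act in slot $0$ as they do later. So $\Gamma=p(1-m)$, and one announcement divides $\Gamma$ by $H-1$.

Every optimal mix has $K_{00}=p(1-m)>0$. The devices create avoidable fluctuations in slot $0$ in order to reveal their future demand. Even for a linear penalty, independent local policies such as those of [1] are thus suboptimal once feedback is available.

### 5.3 Private feedback can make linear rules suboptimal

Consider the own-cost model with $H\ge4$ and four classes of equal size. Only the following offloading is allowed.

- A class I device is active with probability $p_1$. If active, it must offload in every slot except slot $2$.
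- A class II device is active with probability $p_2$. If active, it must offload in slot $1$.
- A class III device must offload in slot $0$. It chooses in slot $1$, and must repeat that choice afterwards.
- A class IV device must offload in slot $1$. It chooses in slot $3$, and must repeat that choice afterwards.

Let $m$ be the mean load when the choices are fair coins. Let $Z_1,Z_2$ be the numbers of active devices in classes I and II. Let $U_1,U_2$ be the numbers choosing to offload in classes III and IV. Center all four at their fluid values and divide by $\sqrt N$. Then

$$\sum_t\frac{(n_t-Nm_t)^2}{N}=Z_1^2+(Z_1+U_1+Z_2)^2+U_1^2+(H-3)(Z_1+U_1+U_2)^2 .$$

When they choose, class III has observed only $Z_1$, and class IV only $Z_1+U_1+Z_2$. Put $Z=Z_1/2$ and $U=U_1+Z_1/2$. Up to an additive constant, the expectation of the sum is

$$(H-3)\,\mathbb E\big[k^2U^2+(Z+U+U_2)^2\big],\qquad k^2=\frac2{H-3},$$

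where $U$ depends on $Z$ and $U_2$ depends on $Z+U+Z_2$. This is Witsenhausen's problem with binomial inputs.

For Gaussian inputs with $k^2\operatorname{Var}Z=\operatorname{Var}Z_2$ and $k$ small, his pair of rules based on $\operatorname{sign}$ and $\tanh$ strictly beats the best affine pair [19]. Such parameters are obtained with $p_1=1/2$, $H$ large and a suitable $p_2$. Using their indices, the devices can implement his pair, or any fixed affine pair, up to negligible rounding and clipping. By the central limit theorem, the costs converge to the Gaussian ones. The limiting cost of the nonlinear strategy is therefore strictly below the infimum of the limiting costs of affine feedback.

## 6 Conclusions

Under strict complementarity, coordination through publicly announced loads reduces to a problem about one device. Roles determine how predictable the load is, and linear feedback cancels what can be cancelled. Signalling matters, but only through the covariance of the roles. Digital codes, nonlinear filters and adaptive changes of role gain nothing in the limit.

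The results are asymptotic and give no rate. They assume a known model and a capacity that grows with the population, so they do not cover a fixed penalty under which only a few devices offload. Problem (2) does not depend on $N$, but its size grows quickly with the horizon. Learning good roles from data, and solving the own-cost model in general, remain open.

## References

[1] A. Fox, F. De Pellegrini, E. Altman. Multi-agent reinforcement learning for task offloading in wireless edge networks. arXiv:2509.01257.

[2] R. Weber, G. Weiss. On an index policy for restless bandits. *J. Appl. Probab.*, 1990.

[3] X. Zhang, P. Frazier. Restless bandits with many arms: beating the central limit theorem. arXiv:2107.11911.

[4] Y. Hong, Q. Xie, Y. Chen, W. Wang. Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption. arXiv:2405.17882.

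[5] C. Yan, W. Wang, L. Ying. Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation. arXiv:2410.15003.

[6] Y. Hong, X. Zhang, Q. Xie, Y. Chen, W. Wang. Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132.

[7] A. Nayyar, A. Mahajan, D. Teneketzis. Decentralized stochastic control with partial history sharing: a common information approach. *IEEE Trans. Automat. Control*, 2013.

[8] J. Arabneydi, A. Mahajan. Team optimal control of coupled subsystems with mean-field sharing. *IEEE CDC*, 2014.

[9] S. Sanjari, N. Saldi, S. Yüksel. Optimality of symmetric independent policies under decentralized mean-field information sharing for stochastic teams and equivalence with McKean–Vlasov control of a representative agent. arXiv:2404.04957.

[10] J. Jackson, D. Lacker. Approximately optimal distributed stochastic controls beyond the mean field setting. arXiv:2301.02901.

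[11] S. Huang, Y. Mu, G. Chen, Q. Jia. Exploiting aggregate feedback for decentralized equilibrium learning in Markov games. arXiv:2611.22762.

[12] A. Z. Palmer. The role of information in high dimensional stochastic optimal control. arXiv:2105.05974.

[13] Y. Chen, A. Bušić, S. Meyn. State estimation for the individual and the population in mean field control with application to demand dispatch. arXiv:1504.00088.

[14] K. J. Åström. *Introduction to Stochastic Control Theory*. Academic Press, 1970.

[15] M. Rotkowitz, S. Lall. A characterization of convex problems in decentralized control. *IEEE Trans. Automat. Control*, 2006.

[16] L. Holst. Some conditional limit theorems in exponential families. *Ann. Probab.*, 1981.

[17] S. Janson. Moment convergence in conditional limit theorems. *J. Appl. Probab.*, 2001.

[18] D. Drusvyatskiy, A. S. Lewis. Generic nondegeneracy in convex optimization. *Proc. Amer. Math. Soc.*, 2011.

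[19] H. S. Witsenhausen. A counterexample in stochastic optimum control. *SIAM J. Control*, 1968.

## A Theoretical proofs

### A.1 Proof of Proposition 1

The occupation measures $\mu$ form a polytope. Write $x(\mu)\in\mathbb R^H$ for the mean load. For a face $f$, let $P_f$ be the polyhedron of price vectors $p$ for which every point of $f$ minimizes $\sum_t\gamma^t\mathbb E[u_t+p_tx_t]$. If $p,p'\in P_f$ and $\mu,\mu'\in f$, then

$$\sum_t\gamma^t(p_t-p'_t)\big(x_t(\mu)-x_t(\mu')\big)=0 .$$

Hence $\dim P_f+\dim x(f)\le H$.

Given $c$, let $m$ be the fluid load, put $p_t=c_t+\varphi'(m_t)$, and let $f$ be the face of all minimizers for $p$. This face consists of the occupation measures that charge only free actions, and $m\in x(f)$.

Suppose that $m$ is in the relative interior of $x(f)$. Then $m=x(\mu)$ for some $\mu$ in the relative interior of $f$. This $\mu$ charges every triple $(t,s,a)$ charged by some point of $f$. In particular, it charges all free actions at every state that it visits. Its Markov policy, extended uniformly over free actions at unvisited states, is a valid $\pi^\circ$.

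Otherwise $c=p-\varphi'(m)$, with $p\in P_f$ and $m$ in the relative boundary of $x(f)$. Such $c$ lie in finitely many Lipschitz images of polyhedra of dimension at most $H-1$. They form a null set. ∎

### A.2 Proof of Lemma 2

**(a)** For a vector $a$,

$$a^\top\Sigma_\nu(Y\mid O)\,a=\inf_\beta\sum_i\nu_i\operatorname{Var}_{\mu_i}(a\cdot Y-\beta\cdot O).$$

As an infimum of continuous functions, this is upper semicontinuous in $\nu$. It is also monotone and positively homogeneous, and every $\nu'$ close enough to $\nu$ satisfies $\nu'\ge(1-\varepsilon)\nu$. So it is lower semicontinuous too. Polarization gives (a).

**(b)** Call a probability *negligible* if it is eventually smaller than every negative power of $N$. It stays negligible after conditioning on an event of inverse polynomial probability. By Hoeffding's inequality, $|S-\mathbb ES|>\frac12\log N$ has negligible probability. Since $|S|=O(\sqrt N)$, the bound on the conditional mean follows.

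*Step 1: separating rare laws.* Put $N_i=N\nu_i$. The intervals $(N^a,N^{3a})$, for $a=3^{-1},\dots,3^{-(q+1)}$, are disjoint. Choose one that contains no $N_i$. Call law $i$ *rare* if $N_i\le N^a$, and *frequent* if $N_i\ge N^{3a}$. There are finitely many choices of $a$ and of the set of frequent laws, so we may fix both. Rare pairs contribute $O(N^{a-1/2})=o(1)$ to $S$.

Let $O'$ be the sum of $O$ over the frequent pairs. On $E$, it lies within $O(N^a)$ of $y$. Discard the values $y'$ with $\mathbb P(E,O'=y')<N^{-C-j-2}$. Given $E$, they have total probability $O(N^{-2})$, so discarding them changes the law of $S$ by $o(1)$ in $W_2$.

Fix a retained value $y'$. Given $E$ and $O'=y'$, the frequent pairs are conditioned only on $O'=y'$, by independence. This event has probability at least $N^{-C-j-2}$.

*Step 2: a discrete Gaussian.* Let $M_{i,\omega}$ count the pairs of frequent law $i$ that equal the support point $\omega$. Put

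$$Z_{i,\omega}=\frac{M_{i,\omega}-N_i\mu_i(\omega)}{\sqrt{N_i\mu_i(\omega)}}.$$

The constraints are $\sum_\omega M_{i,\omega}=N_i$ and $\sum_{i,\omega}M_{i,\omega}O(\omega)=y'$. Their coefficients are fixed integers. Their integer solutions therefore form a coset of a fixed lattice, which has full rank in the real solution space.

In the coordinates $Z$, write this space as $z_{y'}+\mathcal L$ with $z_{y'}\perp\mathcal L$. The subspace $\mathcal L$ does not depend on $y'$. In these coordinates the lattice has a fundamental cell of diameter $O(N^{-3a/2})$.

For a large constant $C'$, Hoeffding's inequality gives $\mathbb P(|Z|>C'\sqrt{\log N})<N^{-C-j-2}$. Hence $|z_{y'}|\le C'\sqrt{\log N}$. It also shows that $|Z-z_{y'}|>\log N$ has negligible conditional probability, while $|Z|=O(\sqrt N)$ always.

In the ball $|Z-z_{y'}|\le\log N$, every integer solution has positive counts for large $N$. There, Stirling's formula gives uniformly

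$$\mathbb P(M)=c_N(1+o(1))\,e^{-|Z|^2/2}=c_N(1+o(1))\,e^{-|z_{y'}|^2/2}\,e^{-|Z-z_{y'}|^2/2},$$

where $c_N$ does not depend on $M$. Indeed, the error in the exponent is $O(N^{-3a/2}\log^3N)$.

Within the ball, the last factor varies by a factor $1+o(1)$ across a cell. Spreading each atom over its cell shows that the conditional law of $Z-z_{y'}$ is within $o(1)$ in $W_2$ of the standard Gaussian law on $\mathcal L$.

*Step 3: the center hardly depends on $y'$.* Two retained values differ by $O(N^a)$. The constraint matrix is fixed, so the two real solution spaces differ by a translation of length $O(N^a)$ in the coordinates $M$. In the coordinates $Z$, its length is $O(N^{-a/2})$. Thus all retained centers $z_{y'}$ are within $o(1)$ of each other.

*Step 4: the covariance.* The centered sum of the frequent pairs, divided by $\sqrt N$, equals

$$\sum_{i,\omega}\sqrt{\nu_i\mu_i(\omega)}\,Z_{i,\omega}\,\big(O(\omega),Y(\omega)\big).$$

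This linear map of $Z$ has bounded norm. Apply it to a standard Gaussian vector on the subspace where $\sum_\omega\sqrt{\mu_i(\omega)}Z_{i,\omega}=0$ for all $i$. The result has covariance $\sum_{i\text{ frequent}}\nu_i\operatorname{Cov}_{\mu_i}$. Conditioning its first component to vanish restricts the standard Gaussian to $\mathcal L$.

So, given $E$, the law of $S$ is within $o(1)$ of a Gaussian law with covariance $\Sigma_{\nu'}(Y\mid O)$, where $\nu'$ is $\nu$ with its rare entries set to zero. Since $|\nu-\nu'|=o(1)$, part (a) and compactness finish the proof. ∎

### A.3 Proof of Theorem 1: a cost identity

Put $\xi=(n-Nm)/\sqrt N$ and $B_t(y)=\varphi(y)-\varphi(m_t)-\lambda_t(y-m_t)$. Define the nonnegative quantities

$$R_N=\mathbb E\sum_{i,t}\gamma^t\Delta_t(s_{i,t},a_{i,t}),\qquad C_N=\mathbb E\sum_t\gamma^tNB_t(n_t/N).$$

With $y=n/N$, the congestion cost of a slot is $N\varphi(y)-yD'(y)+o(1)$, uniformly in $n$. Telescoping the Bellman equation for each device then gives, uniformly over strategies,

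$$J_N=NF+R_N+C_N-\mathbb E\sum_t\gamma^t\frac{n_t}ND'\Big(\frac{n_t}N\Big)+o(1).\tag{5}$$

If $C_N=O(1)$, strict convexity gives $n_t/N\to m_t$ in probability for each $t$. The last expectation in (5) then tends to $\Lambda$.

Taylor's formula reads

$$NB_t(n_t/N)=\xi_t^2\int_0^1(1-z)\,\varphi''\big(m_t+z\xi_t/\sqrt N\big)\,dz.\tag{6}$$

For $z\le1/2$, the argument of $\varphi''$ is at least $m_t/2$. Either hypothesis on $D$ therefore gives a constant $c_0>0$ with

$$C_N\ge c_0\,\mathbb E\|\xi\|^2.\tag{7}$$

### A.4 Proof of Theorem 1: upper bound

**Choice of the input.** Fix $\nu\in\mathcal N$ and $\varepsilon>0$. We have $\sum_k\|L_k\|^2=\mathbb E\|X\|^2<\infty$. So there are a finite $T\le H$ and vectors $q_k\in V_{r(k)}$ such that

$$\sum_{k<T}\|L_k+q_k\|^2+\sum_{k\ge T}\|L_k\|^2\le\Psi_r(\nu)+\varepsilon .$$

Since $e_k$ is linear in $X_{\le k}$, we can write $\sum_{k<T}q_ke_k=QX$. Column $k$ of the matrix $Q$ lies in $V_{r(k)}$ and vanishes for $k\ge T$. Thus $Q$ is strictly lower triangular and nilpotent, its entries are bounded, and

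$$\mathbb E\|(I+Q)X\|^2\le\Psi_r(\nu)+\varepsilon.$$

Put $G=Q(I+Q)^{-1}$, so that $(I-G)^{-1}=I+Q$. Column $k$ of $G$ is a finite combination of columns $k'\ge k$ of $Q$. It therefore lies in $V_{r(k)}$ and vanishes for $k\ge T$. Write it as a finite sum of terms $gv$, with $v$ a response of a slot at least $r(k)$. Run Algorithm 1 with these triples $(k,v,g)$ and a depth $T'\ge T$. If $H$ is finite, take $T'=H$. All actions are free, so $R_N=0$.

**Ordinary devices.** Let $z$ be the load of the $N'$ ordinary devices, minus $N'm$, divided by $\sqrt N$. These devices are independent, and $N'=N-O(N^{2/3})$. Uniformly in $t$, we have $\mathbb Ez_t\to0$, $\operatorname{Var}z_t\le1/4$ and $\mathbb Ez_t^4=O(1)$. The covariances of $z_{<T'}$ converge to those of $X_{<T'}$.

**Reserved groups.** Draw each reserved device's randomness in advance. This defines its trajectories under both $\pi_v^+$ and $\pi_v^-$, and they agree before slot $r(k)$.

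For each fixed $\ell$, the group's load has mean $2Abm+2\ell b\eta_vv$. In any slot, its deviation from this mean is a sum of two partial sums of independent, bounded, centered variables. By Doob's inequality, the largest deviation over all $\ell$ has second moment $O(A)=o(N)$. This bound also covers the random $\ell$ that is used. Hence

$$\xi=z+\sum_{(k,v,g)}\operatorname{clip}(g\xi_k)\,v+\mathrm{err},\qquad\sup_t\mathbb E\,\mathrm{err}_t^2\to0,$$

where clipping is at the level $b\eta_vA/\sqrt N$, which tends to infinity.

**The closed loop.** The vector $z'=(I+Q)z$ solves $z'=z+Gz'$ and has bounded fourth moments. Moreover,

$$|\operatorname{clip}(g\xi_k)-gz'_k|\le|g|\,|\xi_k-z'_k|+|\operatorname{clip}(gz'_k)-gz'_k|,$$

and the last term tends to zero in $L^2$. A response attached to $k$ vanishes up to and including slot $k$. Induction on $k<T$ therefore gives $\xi_k-z'_k\to0$ in $L^2$. It follows that $\sup_t\mathbb E(\xi_t-z'_t)^2\to0$.

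In particular, each $\xi_t^2$ is uniformly integrable. By (6), the term of $C_N$ for a slot $t<T'$ converges to $w_t\,\mathbb E((I+Q)X)_t^2$. If $H=\infty$, the later slots contribute at most $C\gamma^{T'}+o(1)$, with $C$ independent of $T'$. For large $T'$, identity (5) gives

$$\limsup_N\,(J_N-NF)\le\Psi_r(\nu)+2\varepsilon-\Lambda .$$

Choosing $\nu$ nearly optimal proves the upper bound. Together with the lower bound, it also proves the claim about Algorithm 1.

### A.5 Proof of Theorem 1: lower bound

Take a subsequence and strategies along which $J_N-NF$ tends to $\liminf_N(J_N^\star(r)-NF)$. By fixing the seed, we may assume that the strategies are deterministic. The upper bound, (5) and (7) show that $R_N$, $C_N$ and $\mathbb E\|\xi\|^2$ are bounded. It suffices to prove that $\liminf C_N\ge\Gamma(r)$ along a further subsequence.

Let $\nu_N=\nu^n$ be the random mix obtained by substituting the realized load sequence $n$. By compactness, we may assume that $\nu_N$ converges in law to a random mix $\nu_\infty$.

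**Step 1: $\nu_\infty\in\mathcal N$ almost surely.** Fix $t$, and let $f$ be $x_t$ or $\Delta_t(s_t,a_t)$. Apply Lemma 1 with $j=\tau=t+1$, use Hoeffding's inequality under $\mathbb P^y$, and sum over the prefixes $y_{\le t}$. For each $\varepsilon>0$, this gives

$$\mathbb P\Big(\Big|\frac1N\sum_if_i-\int\mathbb E_\rho f\,\nu_N(d\rho)\Big|>\varepsilon\Big)\le2(N+1)^{t+1}e^{-c\varepsilon^2N}$$

for some $c>0$. The empirical average of $x_t$ tends to $m_t$ in probability. That of $\Delta_t$ tends to zero, because $R_N=O(1)$. The integrals are continuous functions of the mix, and $\nu_N$ has the correct class proportions. This proves the claim.

**Step 2: a test vector.** Fix a finite $T$, with $T=H$ if $H$ is finite. For $k<T$, define a slot $\tau_k$ and an orthogonal projection $\Pi_k$ as follows.

- If $r(k)<\infty$, let $\tau_k=r(k)$ and let $\Pi_k$ project onto $V_{r(k)}^\perp$.
- If $r(k)=\infty$, let $\tau_k=T$ and let $\Pi_k$ project onto the slots before $T$.

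In both cases $k<\tau_k$, the range of $\Pi_k$ is orthogonal to $V_{\tau_k}$, and decisions before $\tau_k$ use only $n_{<k}$. Put

$$Y_k=\Pi_k\hat x^{\tau_k},\qquad S_k=\frac1{\sqrt N}\sum_iY_{k,i},$$

$$\zeta^k=\mathbb E[S_k\mid n_{\le k}]-\mathbb E[S_k\mid n_{<k}],\qquad\zeta=\sum_{k<T}\zeta^k .$$

The variables $Y_k$ take finitely many values. These span a finite-dimensional space $\mathcal Y$ that does not depend on $N$. The $\zeta^k$ are martingale differences, so they are orthogonal in $L^2$.

**Step 3: the size of $\zeta$.** Apply Lemma 2 with one law for each $\tau_k$-cell, with $Y=Y_k$, and with $O=x_{<k}$ or $O=x_{\le k}$. By part (a), the function

$$\psi_k(\nu)=\operatorname{tr}\Sigma_\nu(Y_k\mid x_{<k})-\operatorname{tr}\Sigma_\nu(Y_k\mid x_{\le k})$$

is continuous on all mixes, and hence bounded.

Call a load prefix of length at most $T$ *typical* if it has probability at least $N^{-T-2}$. Outside an event of probability $O(N^{-2})$, all realized prefixes are typical.

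Fix a typical prefix $y$ of length $k$ or $k+1$. By Lemma 1, the conditional law of $S_k$ given this prefix is the one treated in Lemma 2(b), under $\mathbb P^y$. The unconditioned law of $S_k$ under $\mathbb P^y$ depends only on $y_{<k}$, so both conditional means are within $\log N$ of the same vector. Therefore

$$\|\zeta^k\|\le2\log N\quad\text{outside an event of probability }O(N^{-2}).\tag{8}$$

We always have $\|S_k\|=O(\sqrt N)$ and $\|\zeta^k\|=O(\sqrt N)$. The law of total variance and Lemma 2(b) then give $\mathbb E\|\zeta^k\|^2=\mathbb E\psi_k(\nu_N)+o(1)$. Consequently,

$$\mathbb E\|\zeta\|^2\longrightarrow\mathbb E\sum_{k<T}\psi_k(\nu_\infty).\tag{9}$$

We now compute $\psi_k$ for $\nu\in\mathcal N$. Regard $e_k$ as a linear form in the first $k+1$ coordinates. Gaussian regression gives $\psi_k(\nu)=\|\operatorname{Cov}_\nu(Y_k,e_k(x))\|^2$. Almost every role uses only free actions, so Lemma 3 for a single device gives $\mathbb E_\rho[\Pi_kx\mid h_{\tau_k}]=Y_k$. Since $e_k(x)$ is a function of $h_{\tau_k}$,

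$$\psi_k(\nu)=\|\Pi_kL_k(\nu)\|^2 .$$

On $\mathcal N$, the continuous function $\sum_{k<T}\psi_k$ thus equals $\Psi_r$ if $H$ is finite, and increases to $\Psi_r$ as $T\to\infty$ otherwise. In particular, $\Psi_r$ is lower semicontinuous on $\mathcal N$ and attains its infimum.

**Step 4: the load is correlated with $\zeta$.** Take a finite $T'$, equal to $H$ if $H$ is finite. Put

$$\chi=\sup\big\{\|v\mathbf 1_{t\ge T'}\|:\ v\in\mathcal Y,\ \|v\|\le1\big\}.$$

For finite $H$, $\chi=0$. Otherwise $\chi\to0$ as $T'\to\infty$, because $\mathcal Y$ has finite dimension. The constants $C$ below do not depend on $N$ or $T'$.

We have $\mathbb E\zeta^k=0$ and $\mathbb E\langle S_k,\zeta^k\rangle=\mathbb E\|\zeta^k\|^2$. Also, $\zeta^k$ is a function of the histories at $\tau_k$, with values in the range of $\Pi_k$. Lemma 3 and the Cauchy–Schwarz inequality give

$$\big|\mathbb E\langle\xi,\zeta^k\rangle-\mathbb E\|\zeta^k\|^2\big|\le\frac C{\sqrt N}\,\mathbb E\sum_{i:\,\theta_i<\infty}\gamma^{\theta_i/2}\,\big\|\zeta^k\mathbf 1_{t\ge\theta_i}\big\| .$$

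Assumption 1 gives $\mathbb E\sum_{i:\,\theta_i<\infty}\gamma^{\theta_i}\le R_N/\Delta_{\min}=O(1)$. So, for fixed $T'$, the expected number of devices with $\theta_i<T'$ is bounded. By (8), these devices contribute $o(1)$ to the right side. By Cauchy–Schwarz again, the others contribute at most

$$C\chi\,\big(\mathbb E\|\zeta^k\|^2\big)^{1/2}\Big(\mathbb E\sum_{i:\,\theta_i<\infty}\gamma^{\theta_i}\Big)^{1/2}=O(\chi).$$

Summing over $k<T$,

$$\mathbb E\langle\xi,\zeta\rangle\ge\mathbb E\|\zeta\|^2-C\chi-o(1).\tag{10}$$

**Step 5: conclusion.** Fix $\varepsilon\in(0,1)$. By (6) and the convexity of $B_t$, there is $\delta>0$ such that, for all $t<T'$,

$$\gamma^tNB_t(n_t/N)\ge(1-\varepsilon)\,w_t\min\big\{\xi_t^2,\ \delta\sqrt N\,|\xi_t|\big\}.$$

The minimum is at least $2\xi_t\zeta_t-\zeta_t^2$ whenever $|\zeta_t|\le\delta\sqrt N/2$. By (8), this holds for all $t<T'$ with $w_t>0$, outside an event of probability $O(N^{-2})$. Since $\|\xi\|$ and $\|\zeta\|$ are $O(\sqrt N)$, that event changes the expectations by $o(1)$. The slots $t\ge T'$ contribute at most $\chi\,\mathbb E[\|\xi\|\|\zeta\|]\le C\chi$ to $\mathbb E\langle\xi,\zeta\rangle$. Using (10),

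$$C_N\ge(1-\varepsilon)\big(2\,\mathbb E\langle\xi,\zeta\rangle-\mathbb E\|\zeta\|^2\big)-C\chi-o(1)\ge(1-\varepsilon)\,\mathbb E\|\zeta\|^2-C\chi-o(1).$$

Let $N\to\infty$ and use (9). Then let $\varepsilon\to0$. If $H=\infty$, let $T'\to\infty$ and finally $T\to\infty$. Monotone convergence and Step 1 give

$$\liminf_NC_N\ge\mathbb E\,\Psi_r(\nu_\infty)\ge\Gamma(r).\qquad∎$$

### A.6 Proof of Theorem 2

Put $f_t(z)=\bar\lambda z^+-\lambda_tz$. This function is Lipschitz and is bounded below by a positive multiple of $|z|$. The telescoping used for (5) now gives the exact identity

$$J_N=NF+R_N+\sqrt N\sum_t\gamma^t\,\mathbb Ef_t(\xi_t).$$

For a standard normal $Z$, differentiation in $\mu$ shows that

$$\min_\mu\mathbb Ef_t(\mu+\sigma Z)=c_t\sigma,\qquad c_t=\bar\lambda\,\Phi'\big(\Phi^{-1}(\lambda_t/\bar\lambda)\big),$$

with minimizer $\mu=\sigma\Phi^{-1}(\lambda_t/\bar\lambda)$. By Lemma 2(a), each $\sigma_t$ is continuous in the mix. The minimum in the theorem is therefore attained.

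**Upper bound.** Take an optimal $\nu$. Use the construction of Appendix A.4 with $T=T'=H$ and $q_k=-L_k\mathbf 1_{t\ge r(k)}$. Flexibility puts this vector in $V_{r(k)}$. The variable $((I+Q)X)_t$ then has variance $\sigma_t^2(\nu)$.

Reserve further groups with deterministic values of $\ell$, of order $\sqrt N$. They can add any fixed vector of $V_0=\mathbb R^H$ to $z$, up to $o(1)$ in $L^2$. Since $I+Q$ is invertible, we can give each $\xi_t$ the minimizing mean in the limit. The central limit theorem and bounded second moments give $\mathbb Ef_t(\xi_t)\to c_t\sigma_t(\nu)$, while $R_N=0$.

**Lower bound.** By the upper bound, we may restrict to deterministic strategies with $R_N=O(\sqrt N)$ and $\mathbb E|\xi_t|=O(1)$. These bounds suffice for Step 1 of Appendix A.5. Along a subsequence, $\nu_N$ therefore converges in law to a feasible random mix $\nu_\infty$.

Fix $t$, and let $n_{<j}$ be the loads announced by slot $t$. Apply Lemma 1 with $\tau=t+1$, and Lemma 2(b) with $O=x_{<j}$ and $Y=x_t$. Given a typical prefix, $\xi_t$ is within $o(1)$ in $W_2$ of a Gaussian variable with variance $\sigma_t^2(\nu_N)$. Whatever its mean,

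$$\mathbb E[f_t(\xi_t)\mid n_{<j}]\ge c_t\,\sigma_t(\nu_N)-o(1).$$

Atypical prefixes have vanishing probability, and $f_t\ge0$. Hence

$$\liminf_N\frac{J_N-NF}{\sqrt N}\ge\mathbb E\sum_t\gamma^tc_t\,\sigma_t(\nu_\infty)\ge\min_{\nu\in\mathcal N}\sum_t\gamma^tc_t\,\sigma_t(\nu).\qquad∎$$
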